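# A Short Proof of the Oracle Rates for Nonconvex Tensor Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Nonconvex penalties allow a tensor regression estimator to match an oracle that knows the structure of the coefficient. We give a short proof of the oracle rate of Wang, Shi and Zhao (2025) for entry-wise sparse tensors. It consists of one scalar Taylor inequality, one comparison of objective values and one moment bound, with no optimality conditions or subgradients. Adding von Neumann's trace inequality covers the other four structures in that paper. Its low-rank theorem is false as printed, so we give a counterexample and prove a corrected bound under weaker hypotheses. Its sparse tuning level also needs a correction when the response is very large.

## 1. Introduction

Tensor regression describes linear relations between multi-way arrays. The coefficient typically has far more entries than there are samples, so it is assumed to be sparse or of low rank. Convex penalties exploit these structures (Raskutti et al., 2019), but they shrink large signals. The SCAD (Fan & Li, 2001) and MCP (Zhang, 2010) penalties avoid this bias. Wang, Shi and Zhao (2025), henceforth WSZ, state oracle rates for such penalties under entry-wise sparsity (their Theorem 5) and mode-wise low-rankness (their Theorem 6).

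The usual proofs of such rates work with first-order conditions. One route constructs a primal–dual witness (Loh & Wainwright, 2017). Another proves a coarse bound and then identifies the support (Takbiri, 2026). The most direct route we know compares subgradients at the estimator and at a target (Wang et al., 2014; Feng & Zhang, 2019), and WSZ follow it in the sparse case. They transfer strong convexity to a surrogate loss, invoke the optimality condition and monotonicity of the subdifferential, and select a subgradient. For singular values, this route also requires differentiating spectral functions. In matrix denoising, where the design is the identity, Wang et al. (2026) instead diagonalize the problem with von Neumann's inequality.

In this paper, we compare only two values of the objective, at the estimator and at the truth. The penalty enters through a quadratic lower bound at the truth, whose linear term cancels the noise outside the model. This removes all the steps just listed, at the price of a factor 2 in the constant. The proof needs no convexity of the objective, and it applies unchanged to the $\ell_0$ and rank penalties.

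The ingredients have precedents. Objective values are compared by Fan & Li (2001) and Lam & Fan (2009) for local minimizers, and by Zhang & Zhang (2012) for global ones. The first inequality in (4) below appears in Loh & Wainwright (2015). Our linear term corresponds to the subgradient chosen by Wang et al. (2014), and Lemma 1 resembles the distance-to-subdifferential bounds for convex penalties (Thrampoulidis et al., 2014). Lemma 2 uses the Gaussian averaging of Hsu et al. (2012). Our contribution is the reduction to these few steps, together with the corrections. Proofs are in Appendix B.

## 2. Preliminary

Tensors are written in calligraphic letters, and $A_{(k)}$ is the mode-$k$ unfolding of $\mathcal A$. Singular values $\sigma_i$ are in decreasing order, $\|\cdot\|_{\rm sp}$ is the spectral norm, and $x_+=\max(x,0)$.

We cite three standard facts. Theorem 1 uses none of them, and Theorem 2 uses only the first.

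**(F1) Von Neumann's inequality** (Mirsky, 1975). For matrices of equal size, $\langle B,C\rangle\le\sum_i\sigma_i(B)\sigma_i(C)$.

**(F2)** (Davidson & Szarek, 2001). For $m\le n$, all singular values of an $n\times m$ standard Gaussian matrix are within $\sqrt m+u$ of $\sqrt n$, with probability at least $1-2e^{-u^2/2}$.

**(F3)** (Raskutti et al., 2010, Theorem 1). Let $X\in\mathbb R^{n\times P}$ have i.i.d. $N(0,\Sigma)$ rows. For universal constants $c,c'>0$, with probability at least $1-c'e^{-cn}$, every $b$ satisfies
$$\frac{\|Xb\|_2}{\sqrt n}\ge\frac14\|\Sigma^{1/2}b\|_2-9\sqrt{\frac{\max_j\Sigma_{jj}\log P}{n}}\,\|b\|_1 .$$

## 3. Problem Formulation

### 3.1. Tensor Regression

We observe
$$\mathcal Y^{(i)}=\langle\mathcal X^{(i)},\mathcal A^\star\rangle+\mathcal E^{(i)},\qquad i=1,\dots,n, \tag{1}$$
where $0\ne\mathcal A^\star\in\mathbb R^{d_1\times\cdots\times d_N}$, $\mathcal X^{(i)}\in\mathbb R^{d_1\times\cdots\times d_M}$, and the product contracts the first $M$ modes. Put $P=d_1\cdots d_M$ and $D=d_1\cdots d_N\ge2$.

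WSZ specify sub-Gaussian noise in their Lemma 4. Accordingly, we assume that, given the covariates, the noise entries $\varepsilon$ are independent and satisfy $\mathbb E e^{u\varepsilon}\le e^{\eta^2u^2/2}$ for all real $u$.

### 3.2. Estimation Problem

Let $\widehat{\mathcal A}$ be any global minimizer of
$$\mathcal L(\mathcal A)+\mathcal R_\lambda(\mathcal A),\qquad \mathcal L(\mathcal A)=\frac1{2n}\sum_{i=1}^n\|\mathcal Y^{(i)}-\langle\mathcal X^{(i)},\mathcal A\rangle\|_F^2, \tag{2}$$
and write $\Delta=\widehat{\mathcal A}-\mathcal A^\star$. With $\otimes$ the outer product, define
$$\mathcal Z=\frac1n\sum_i\mathcal X^{(i)}\otimes\mathcal E^{(i)},\qquad Q(\mathcal B)=\frac1n\sum_i\|\langle\mathcal X^{(i)},\mathcal B\rangle\|_F^2 .$$
In the notation of WSZ, $n\mathcal Z=\mathfrak X^*(\mathcal E^{(1:n)})$. Expanding the square gives
$$\mathcal L(\mathcal A^\star+\mathcal B)-\mathcal L(\mathcal A^\star)=\tfrac12Q(\mathcal B)-\langle\mathcal Z,\mathcal B\rangle. \tag{3}$$

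### 3.3. Nonconvex Regularization

The entry-wise regularizer is $\mathcal R_\lambda(\mathcal A)=\sum_jp_\lambda(a_j)$, summed over all entries. The mode-wise regularizer is $\mathcal R_\lambda(\mathcal A)=\sum_ip_\lambda(\sigma_i(A_{(k)}))$. We need only the following consequences of WSZ's Assumption 1.

**Assumption 1.** *The function $p_\lambda$ is even, with $p_\lambda(0)=0$. On $[0,\infty)$ its derivative is nonnegative and $\zeta$-Lipschitz, equals $\lambda>0$ at $0$, and vanishes on $[\nu,\infty)$.*

In particular, $\lambda\le\zeta\nu$. Taylor's inequality on $[0,\infty)$ reads
$$p_\lambda(t)\ge p_\lambda(a)+p_\lambda'(|a|)(|t|-|a|)-\tfrac\zeta2(|t|-|a|)^2 .$$
Since $\big||t|-|a|\big|\le|t-a|$, every real $t$ satisfies
$$p_\lambda(t)\ge\lambda|t|-\tfrac\zeta2t^2,\qquad p_\lambda(t)\ge p_\lambda(a)-\tfrac\zeta2(t-a)^2\quad\text{if }|a|\ge\nu. \tag{4}$$

## 4. Main Theory

### 4.1. Preliminaries

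WSZ assume restricted strong convexity and smoothness for all pairs of points in a region $\mathcal C$. In both of their settings, $\mathcal C$ contains a Frobenius ball around $\mathcal A^\star$. The Taylor remainder of $\mathcal L$ is the homogeneous form $Q/2$, so their assumptions are equivalent to the following.

**Assumption 2.** *$Q(\mathcal B)\ge\mu\|\mathcal B\|_F^2$ for all $\mathcal B$.*

**Assumption 3.** *$Q(\mathcal B)\le L\|\mathcal B\|_F^2$ for all $\mathcal B$.*

Theorems 1, 2 and 5 hold conditionally on any covariates satisfying these assumptions, so WSZ's Gaussian design assumption is not needed. Assumption 2 forces $n\ge P$. Section 4.3 treats smaller samples.

### 4.2. Statistical Error Analysis

#### 4.2.1. Sparsity Regularization

Let $\mathcal S$ be the support of $\mathcal A^\star$, and let $s=|\mathcal S|$.

**Theorem 1** (Entry-wise sparsity). *Let Assumptions 1–3 hold with $\mu>\zeta$, and let $\min_{j\in\mathcal S}|a_j^\star|\ge\nu$.*

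*(a) Let $\delta\in(0,1)$ and $t>0$. If $\lambda\ge2\eta\sqrt{L\log(eD/\delta)/n}$, then with probability at least $1-\delta-e^{-t}$,*
$$\|\widehat{\mathcal A}-\mathcal A^\star\|_F^2\le\frac{16L\eta^2}{(\mu-\zeta)^2}\cdot\frac{s+t}{n}.$$

*(b) If $\lambda\ge2\eta\sqrt{L\log(D/s)/n}$, then*
$$\mathbb E\|\widehat{\mathcal A}-\mathcal A^\star\|_F^2\le\frac{16L\eta^2}{(\mu-\zeta)^2}\cdot\frac sn .$$

This is the rate $\sqrt{s/n}$ of WSZ's Theorem 5, under the same curvature and signal conditions. Their proof takes $\lambda\asymp\sqrt{\log D/n}$ (their Lemma 4), which is part (a) with $\delta=D^{-c}$ and $t=s$.

Their statement prints $\lambda\asymp\sqrt{\log P/n}$ instead. Part (a) covers this choice when $\log D\lesssim\log P$. Part (b) covers it when $\log(D/s)\lesssim\log P$, for example when every response entry depends on some predictor. Without such a restriction the printed choice can fail, by Proposition 3(a).

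#### 4.2.2. Low-rankness Regularization

Let $A^\star_{(k)}\in\mathbb R^{m_1\times m_2}$ have rank $r$, and let $U,V$ hold its $r$ left and right singular vectors. Define
$$\Pi_{\mathcal F}(B)=UU^\top BVV^\top,\qquad \Pi_{\mathcal F^\perp}(B)=(I-UU^\top)B(I-VV^\top),$$
$$\Pi_{\mathcal T}(B)=B-\Pi_{\mathcal F^\perp}(B).$$
The first two projections are those of WSZ. The range $\mathcal T$ of the third is the tangent space of Candès & Recht (2009). It has dimension $r(m_1+m_2-r)$, and its members have rank at most $2r$.

**Theorem 2** (Mode-wise low-rankness). *Let Assumptions 1 and 2 hold with $\mu>\zeta$. If $\sigma_r(A^\star_{(k)})\ge\nu$ and $\lambda\ge\|Z_{(k)}\|_{\rm sp}$, then*
$$\|\widehat{\mathcal A}-\mathcal A^\star\|_F\le\frac{2\|\Pi_{\mathcal T}(Z_{(k)})\|_F}{\mu-\zeta}\le\frac{2\sqrt2}{\mu-\zeta}\cdot\frac{\bar\tau_k\sqrt r}{n},$$
*where $\bar\tau_k=n\|\Pi_{\mathcal T}(Z_{(k)})\|_{\rm sp}$. Under Assumption 3, moreover, $\|\Pi_{\mathcal T}(Z_{(k)})\|_F^2\le4L\eta^2(\dim\mathcal T+t)/n$ with probability at least $1-e^{-t}$.*

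WSZ's Theorem 6 requires an extra factor $\sqrt r$ in $\lambda$ and an extra margin in the signal condition. It asserts the bound with $\tau_k=n\|\Pi_{\mathcal F}(Z_{(k)})\|_{\rm sp}$ in place of $\bar\tau_k$, in the form used by Gui & Gu (2015). However, WSZ's equations (35) and (47) treat $\Pi_{\mathcal F}+\Pi_{\mathcal F^\perp}$ as the identity, which omits the two mixed blocks. Part (b) below shows that the printed conclusion itself fails, as the minimax bounds of Candès & Plan (2011) would suggest.

**Proposition 3.** *There are sequences of Gaussian models with the MCP penalty for which, with probability tending to one, the following hold.*

*(a) The printed hypotheses of WSZ's Theorem 5 are satisfied, with any fixed constant in $\lambda\asymp\sqrt{\log P/n}$, but $\|\Delta\|_F/\sqrt{s/n}$ diverges.*

*(b) The hypotheses of WSZ's Theorem 6 are satisfied, but $\|\Delta\|_F/(\tau_k\sqrt r/n)$ diverges.*

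**Remark.** The proofs of Theorems 1 and 2 use the penalty only through $p_\lambda(0)=0$, (4) and $\lambda\le\zeta\nu$. These also hold for $p_\lambda(t)=\frac{\lambda^2}{2\zeta}\mathbf 1(t\ne0)$ with $\nu=\lambda/\zeta$. The proofs also apply to any $\widehat{\mathcal A}$ whose objective value is at most that of $\mathcal A^\star$.

### 4.3. Fewer Samples than Predictors

The short proof does not depend on the restriction $n\ge P$, because it uses Assumption 2 only in the direction $\Delta$. The following extension drops Assumptions 2 and 3 and imposes no side constraint on the estimator.

**Theorem 4.** *Consider the entry-wise regularizer. Let the $\mathrm{vec}(\mathcal X^{(i)})$ be i.i.d. centered Gaussian, with covariance eigenvalues in $[\kappa^{-1},\kappa]$. Let Assumption 1 hold with $\zeta\le1/(128\kappa)$ and $\zeta\nu\le2\lambda$, and let $\min_{j\in\mathcal S}|a^\star_j|\ge\nu$. There are $C,c>0$ depending only on $\kappa$ such that, if $n\ge Cs\log D$ and $\lambda\ge C\eta\sqrt{\log D/n}$, then*
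$$\|\widehat{\mathcal A}-\mathcal A^\star\|_F^2\le C\eta^2\,\frac{s+t}{n}$$
*with probability at least $1-D^{-1}-e^{-t}-Ce^{-cn}$.*

SCAD and MCP always satisfy $\zeta\nu\le2\lambda$. The bound on $\zeta$ takes the place of $\mu>\zeta$.

## 5. Conclusions and Future Work

A quadratic lower bound on the penalty at the true tensor suffices for oracle rates under all five structures of WSZ. In the low-rank cases, the bound must involve the noise on the whole tangent space. We have not studied stationary points whose objective value exceeds that of the truth, or dependent samples when $n<P$.

## References

- Candès, E. J. and Plan, Y. Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements. *IEEE Trans. Inf. Theory* 57, 2011.
- Candès, E. J. and Recht, B. Exact matrix completion via convex optimization. *Found. Comput. Math.* 9, 2009.
- Davidson, K. R. and Szarek, S. J. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces* I, 2001.
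- Fan, J. and Li, R. Variable selection via nonconcave penalized likelihood and its oracle properties. *JASA* 96, 2001.
- Feng, L. and Zhang, C.-H. Sorted concave penalized regression. *Ann. Statist.* 47, 2019.
- Gui, H. and Gu, Q. Towards faster rates and oracle property for low-rank matrix estimation. arXiv:1505.04780, 2015.
- Hsu, D., Kakade, S. M. and Zhang, T. A tail inequality for quadratic forms of subgaussian random vectors. *Electron. Commun. Probab.* 17, 2012.
- Lam, C. and Fan, J. Sparsistency and rates of convergence in large covariance matrix estimation. *Ann. Statist.* 37, 2009.
- Loh, P.-L. and Wainwright, M. J. Regularized M-estimators with nonconvexity. *JMLR* 16, 2015.
- Loh, P.-L. and Wainwright, M. J. Support recovery without incoherence. *Ann. Statist.* 45, 2017.
- Mirsky, L. A trace inequality of John von Neumann. *Monatsh. Math.* 79, 1975.
- Raskutti, G., Wainwright, M. J. and Yu, B. Restricted eigenvalue properties for correlated Gaussian designs. *JMLR* 11, 2010.
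- Raskutti, G., Yuan, M. and Chen, H. Convex regularization for high-dimensional multiresponse tensor regression. *Ann. Statist.* 47, 2019.
- Takbiri, R. Demixing sparse signals from nonlinear observations using generalized non-convex regularization. arXiv:2607.10618, 2026.
- Thrampoulidis, C., Oymak, S. and Hassibi, B. Simple error bounds for regularized noisy linear inverse problems. arXiv:1401.6578, 2014.
- Wang, W., Shi, Y. and Zhao, Z. High-dimensional tensor regression with oracle properties. *ICML*, PMLR 267:64302–64342, 2025.
- Wang, W., Zhang, J., Yan, Y., et al. Nonconvex singular-value shrinkage for low-rank image denoising. arXiv:2612.06100, 2026.
- Wang, Z., Liu, H. and Zhang, T. Optimal computational and statistical rates of convergence for sparse nonconvex learning problems. *Ann. Statist.* 42, 2014.
- Zhang, C.-H. Nearly unbiased variable selection under minimax concave penalty. *Ann. Statist.* 38, 2010.
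- Zhang, C.-H. and Zhang, T. A general theory of concave regularization for high-dimensional sparse estimation problems. *Statist. Sci.* 27, 2012.

# Supplementary Materials

## A. More Low-Dimensional Structures

Partition the entries of $\mathcal A$ into $G$ matrices $A_1,\dots,A_G$, and let $\mathcal R_\lambda(\mathcal A)=\sum_g\sum_ip_\lambda(\sigma_i(A_g))$. Let $\mathcal T$ be the direct sum of the tangent spaces of the $A_g^\star$, where a zero block contributes $\{0\}$.

**Theorem 5** (Block structures). *Let Assumptions 1 and 2 hold with $\mu>\zeta$. If every nonzero singular value of every $A_g^\star$ is at least $\nu$, and $\lambda\ge\max_g\|Z_g\|_{\rm sp}$, then*
$$\|\widehat{\mathcal A}-\mathcal A^\star\|_F\le\frac{2\|\Pi_{\mathcal T}(\mathcal Z)\|_F}{\mu-\zeta}.$$
*Under Assumption 3, moreover, $\|\Pi_{\mathcal T}(\mathcal Z)\|_F^2\le4L\eta^2(\dim\mathcal T+t)/n$ with probability at least $1-e^{-t}$.*

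**Fiber-wise and slice-wise sparsity.** Write each fiber or slice as a column of length $m=d_k$ or $m=d_jd_k$. If $s$ columns are nonzero, then $\dim\mathcal T=sm$. This gives the rate $\sqrt{sm/n}$ of WSZ's Theorems 7 and 8. By Lemma 2 and a union bound, $\lambda\ge2\eta\sqrt{L(m+\log(G/\delta))/n}$ suffices with probability at least $1-\delta$. This agrees with their $\lambda\asymp\sqrt{m/n}$ when $\log(G/\delta)\lesssim m$.

**Slice-wise low-rankness.** Taking the slices as blocks gives the counterpart of their Theorem 9, with $\mathcal T$ in place of $\mathcal F$. The rate is $\sqrt{r(d_j+d_k)/n}$, where $r$ is the sum of the slice ranks.

## B. Proofs of the Theoretical Results

### B.1. Proof of Theorem 1

**Lemma 1.** *Suppose that $Q(\Delta)\ge\mu\|\Delta\|_F^2$ with $\mu>\zeta$, and that a tensor $\mathcal W$ satisfies*
$$\mathcal R_\lambda(\widehat{\mathcal A})-\mathcal R_\lambda(\mathcal A^\star)\ge\langle\mathcal W,\Delta\rangle-\tfrac\zeta2\|\Delta\|_F^2. \tag{5}$$
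*Then $\|\Delta\|_F\le2\|\mathcal Z-\mathcal W\|_F/(\mu-\zeta)$.*

*Proof.* The objective at $\widehat{\mathcal A}$ is at most its value at $\mathcal A^\star$. Adding (3) and (5) therefore gives
$$0\ge\tfrac{\mu-\zeta}2\|\Delta\|_F^2-\langle\mathcal Z-\mathcal W,\Delta\rangle .$$
Apply the Cauchy–Schwarz inequality. ∎

**Lemma 2.** *Let $\xi$ be a random vector in $\mathbb R^m$ with $\mathbb Ee^{\langle\xi,b\rangle}\le e^{v\|b\|_2^2/2}$ for all $b$. Then $\mathbb Ee^{\|\xi\|_2^2/(4v)}\le2^{m/2}$, and $\|\xi\|_2^2\le4v(m+t)$ with probability at least $1-e^{-t}$.*

*Proof.* For an independent standard Gaussian vector $g$,
$$\mathbb Ee^{\|\xi\|_2^2/(4v)}=\mathbb Ee^{\langle\xi,g\rangle/\sqrt{2v}}\le\mathbb Ee^{\|g\|_2^2/4}=2^{m/2}.$$
Markov's inequality gives the tail bound. ∎

*Proof of Theorem 1.* Let $w_j=0$ for $j\in\mathcal S$. For $j\notin\mathcal S$, let $w_j$ be $z_j$ clipped to $[-\lambda,\lambda]$. Sum the first inequality of (4) over $j\notin\mathcal S$ and the second over $j\in\mathcal S$, each evaluated at $\hat a_j$. Since $\lambda|\Delta_j|\ge w_j\Delta_j$, this gives (5). By Lemma 1,
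$$\|\Delta\|_F^2\le\frac4{(\mu-\zeta)^2}\Big(\|\mathcal Z_{\mathcal S}\|_F^2+\sum_{j\notin\mathcal S}(|z_j|-\lambda)_+^2\Big). \tag{6}$$

Put $v=L\eta^2/n$. Independence of the noise entries gives
$$\mathbb Ee^{\langle\mathcal Z,\mathcal B\rangle}\le e^{\eta^2Q(\mathcal B)/(2n)}\le e^{v\|\mathcal B\|_F^2/2}, \tag{7}$$
so Lemma 2 applies to the projection of $\mathcal Z$ on any fixed subspace.

(a) Here $\lambda^2\ge4v(1+\log(D/\delta))$. By Lemma 2 for each entry and a union bound, the sum in (6) vanishes with probability at least $1-\delta$. By Lemma 2 again, $\|\mathcal Z_{\mathcal S}\|_F^2\le4v(s+t)$ with probability at least $1-e^{-t}$.

(b) Here $e^{-\lambda^2/(4v)}\le s/D$. Since $x_+\le e^{x-1}$,
$$(|z_j|-\lambda)_+^2\le(z_j^2-\lambda^2)_+\le\tfrac{4v}{e}\,e^{(z_j^2-\lambda^2)/(4v)} .$$
By Lemma 2, the right side has mean at most $3vs/D$. Also, (7) implies $\mathbb Ez_j^2\le v$. The bracket in (6) therefore has mean at most $4vs$. ∎

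### B.2. Proof of Theorems 2 and 5

Write $A=A^\star_{(k)}$ and $B=\widehat A_{(k)}$, with singular values $a_i$ and $b_i$. Take $W=\Pi_{\mathcal F^\perp}(Z_{(k)})$, so that
$$\|W\|_{\rm sp}\le\lambda\le\zeta\nu\le\zeta a_r .$$
The matrices $A$ and $W$ have orthogonal row spaces and orthogonal column spaces. The singular values of $\zeta A+W$ are therefore $\zeta a_1,\dots,\zeta a_r$, followed by numbers at most $\lambda$. Applying (4) and then (F1),
$$\begin{aligned}
\sum_i\big(p_\lambda(b_i)-p_\lambda(a_i)\big)&\ge\lambda\sum_{i>r}b_i-\frac\zeta2\sum_i(b_i-a_i)^2\\
&=\sum_{i\le r}\zeta a_ib_i+\sum_{i>r}\lambda b_i-\frac\zeta2\big(\|A\|_F^2+\|B\|_F^2\big)\\
&\ge\langle\zeta A+W,B\rangle-\frac\zeta2\big(\|A\|_F^2+\|B\|_F^2\big)\\
&=\langle W,B-A\rangle-\frac\zeta2\|B-A\|_F^2 ,
\end{aligned}$$
where the last line uses $\langle W,A\rangle=0$.

This is (5), and $Z_{(k)}-W=\Pi_{\mathcal T}(Z_{(k)})$. Lemma 1 gives the first bound of Theorem 2. The second holds because $\Pi_{\mathcal T}(Z_{(k)})$ has rank at most $2r$. The probability bound follows from (7) and Lemma 2.

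The display also holds for $r=0$. Summing it over the blocks and applying the same two lemmas proves Theorem 5. ∎

### B.3. Proof of Proposition 3

Take $M=1$ and $N=2$. The model is $Y=XA^\star+E$, where $X\in\mathbb R^{n\times d_1}$ and $E\in\mathbb R^{n\times m}$ are independent standard Gaussian matrices. Let $n=m^2\to\infty$ and $d_1\le m$. Use the MCP with $\zeta=1/4$ and $\nu=4\lambda$.

By (F2), the spectrum of $H=X^\top X/n$ lies in $[1/2,2]$ with probability tending to one. On this event WSZ's Assumptions 1–4 hold, with $\mu=1/2$, $L=2$ and $\kappa=1$. Given $X$, the columns of $Z=X^\top E/n$ are i.i.d. $N(0,H/n)$.

(a) Let $d_1=2$ and $\lambda=c/\sqrt n$ for any fixed $c>0$. Let $A^\star$ have one nonzero entry, equal to $\nu$. Since $p_\lambda$ is $\lambda$-Lipschitz, every entry of $\nabla\mathcal L(\widehat A)=H\Delta-Z$ has magnitude at most $\lambda$. Hence
$$4\|\Delta\|_F^2\ge\|H\Delta\|_F^2\ge\frac1n\sum_{l=1}^m\big(\sqrt n\,|z_{1l}|-c\big)_+^2 .$$
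Given $X$, the $\sqrt n\,z_{1l}$ are i.i.d. centered Gaussians with variance at least $1/2$. The law of large numbers gives $\|\Delta\|_F^2\gtrsim m/n$ with probability tending to one, while $s=1$.

(b) Let $d_1=m$ and $k=1$. Put $A^\star=xe_1^\top$, where $x\sim N(e_1,I/n)$ is independent of $(X,E)$. By (F2), $\|Z\|_{\rm sp}\le5/\sqrt m$ with probability tending to one. So $\lambda=c/\sqrt m$ meets WSZ's tuning condition for a large constant $c$. Their signal condition also holds, because $\|x\|_2\to1$ and $\nu+2\|Z\|_{\rm sp}/\mu\to0$ in probability.

The quantity $\tau_1/n=|x^\top Ze_1|/\|x\|_2$ has second moment $1/n$. Thus $\tau_1/n\le m^{1/4}/\sqrt n$ with probability tending to one.

Given $(X,Y)$, the estimator is fixed, and $x$ is Gaussian with covariance $(nI+nH)^{-1}\succeq I/(3n)$. So $g=\sqrt{3n}\,(x-\widehat Ae_1)$ is conditionally Gaussian with covariance at least $I$. Diagonalizing this covariance gives $\mathbb Ee^{-\|g\|_2^2/2}\le2^{-m/2}$, whatever the mean of $g$. Hence, conditionally,
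$$\mathbb P\big(\|g\|_2^2\le m/2\big)\le e^{m/4}2^{-m/2}\to0 .$$
With probability tending to one, it follows that
$$\|\Delta\|_F\ge\|\widehat Ae_1-x\|_2\ge\sqrt{\frac m{6n}}\ge\frac{m^{1/4}}{\sqrt6}\cdot\frac{\tau_1}n .$$
The probability that all these events occur is an average over $x$. For each $m$, some deterministic $x$ therefore attains at least this probability. ∎

### B.4. Proof of Theorem 4

By (F3), (F2), Lemma 2 and union bounds, the following hold outside an event of probability $Ce^{-cn}$:

- The inequality in (F3) holds for the vectorized design.
- $Q(\mathcal B)\le9\kappa\|\mathcal B\|_F^2$ whenever $\mathcal B$ is supported on $\mathcal S$ or on one entry.
- The noise vector of each response entry has squared norm at most $8n\eta^2$.

By the second item, (7) holds on those subspaces with $v=9\kappa\eta^2/n$. For $C$ large, Lemma 2 then gives $\max_j|z_j|\le\lambda/2$ and $\|\mathcal Z_{\mathcal S}\|_F^2\le4v(s+t)$, outside a further event of probability $D^{-1}+e^{-t}$.

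Problem (2) separates over the response entries. Fix one, with error vector $h\in\mathbb R^P$ and true support $J$, so that $|J|\le s$. Put $x=\|h\|_2$ and $y=\|h_{J^c}\|_1$. Since $p_\lambda\le\lambda\nu$, its objective value at the truth is at most $\rho=4\eta^2+s\lambda\nu$. We claim that
$$\lambda y\le\big(\lambda\sqrt s+\sqrt{2\zeta\rho}\big)x. \tag{8}$$

Suppose first that $\zeta x^2\le2\rho$. Comparing objective values, using (3), (4) and $Q\ge0$, gives
$$\lambda y\le\tfrac\lambda2(\sqrt s\,x+y)+\tfrac\zeta2x^2 .$$
This implies (8), because $\zeta x\le\sqrt{2\zeta\rho}$.

Otherwise, put $\theta=\sqrt{2\rho/\zeta}\,/x<1$. The penalty at the minimizer is at most $\rho$, and $p_\lambda$ is nondecreasing on $[0,\infty)$. So (4) gives
$$\rho\ge\sum_{j\notin J}p_\lambda(\theta h_j)\ge\theta\lambda y-\tfrac\zeta2\theta^2x^2=\theta\lambda y-\rho ,$$
and (8) follows again.

By (8), $\zeta\nu\le2\lambda$ and $8\zeta\le1$, we have $\|h\|_1\le(4\sqrt s+\eta/\lambda)x$. For $C$ large, this gives $\sqrt{\log P/n}\,\|h\|_1\le x/(72\kappa)$. Then (F3) yields $\|Xh\|_2^2/n\ge x^2/(64\kappa)$.

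Summing over the response entries gives $Q(\Delta)\ge\mu\|\Delta\|_F^2$ with $\mu=1/(64\kappa)\ge2\zeta$. Thus (6) holds, its sum vanishes, and the bound on $\|\mathcal Z_{\mathcal S}\|_F$ completes the proof. ∎
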